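\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\D}{\bm\Delta}
\newcommand{\hD}{\hat{\bm\Delta}}
\newcommand{\Proj}{\bm\Pi}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\KL}{KL}

\title{Sparse PCA from Incomplete Data:\\ The Statistical Limit in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
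\noindent
An $r$-sparse principal component in $n$ dimensions is determined by about $r$
complete data points. Under the planted clique conjecture, efficient algorithms
need about $r^2$ of them (for $r\ll\sqrt n$). We show that this gap disappears when
the cost is the number of \emph{entries} of the data matrix that are measured. We
give a staircase pattern of $\tilde O(nr/\epsilon^2)$ entries, chosen before any
data is seen, from which a polynomial-time algorithm estimates the covariance matrix
to spectral error $\epsilon$ and recovers all the sparse principal components. The
correlations among the $r$ relevant variables may have any rank and any signs, and
the guarantee degrades smoothly if sparsity is only approximate. Up to logarithmic
factors, no procedure can use fewer entries, even with unlimited computation and
adaptive sampling. For a single spike and high accuracy, we attain the best rate
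among all fixed patterns up to a constant.
\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes data by its directions of largest
variance \cite{P01}. Sparse PCA asks that each direction involve at most $r$ of the
$n$ variables. Sparse directions are easier to interpret, and they can be learned
from far fewer than $n$ data points \cite{JL09}.

How many fewer depends on the computation allowed. Exhaustive search over supports
reaches accuracy $\epsilon$ with about $r\log n/\epsilon^2$ points, and this is
optimal \cite{CMW15}. The known polynomial-time algorithms need about
$\min\{r^2,n\}/\epsilon^2$ points \cite{JL09,DM16}. Recent algorithms are faster or
more general, but they do not cross this threshold \cite{KSTZ26,IP26}, and the known
ways of crossing it take superpolynomial time \cite{DKWB24}. For $r\ll\sqrt n$, the
planted clique conjecture implies that the threshold is real \cite{BR13,BB19}. This
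is the standard example of a gap between statistics and computation.

When every entry is a separate assay, survey question or query, the natural cost is
the number of entries. Kundu, Drineas and Magdon-Ismail \cite{KDM15} asked whether
sparse PCA can be done from a few well-chosen entries, and whether this can also
help computationally. They showed that an optimal solution for a sampled sketch is
nearly optimal for the full matrix. Their sampling uses the magnitudes of the
entries, and their bound grows with the stable rank, so it covers the whole matrix
when the data contains white noise. An NP-hard problem also remains to be solved on
the sketch. Lounici \cite{L13} studied the statistical price of entries that are
missing uniformly at random.

We show that well-placed missing entries remove the computational barrier.
Suppressing logarithms and the factor $\epsilon^{-2}$, the numbers of entries compare
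as follows.
\begin{center}
\begin{tabular}{l|l|l}
Sampling & Computation & Entries\\\hline
complete rows & exhaustive search & $nr$\\
complete rows & polynomial time, best known & $n\min\{r^2,n\}$\\
staircase (this paper) & polynomial time & $nr$\\
adaptive (this paper) & unlimited & at least $nr$
\end{tabular}
\end{center}

Formally, the rows of the data matrix $\A\in\R^{m\times n}$ are independent copies of
a centered random vector $\x$ with covariance $\Sig$. The data is sub-Gaussian and
scaled so that
\begin{equation}\label{eq:subg}
\E\exp(\uu^T\x)\le\exp(\norm{\uu}_2^2/2)\qquad\text{for all }\uu\in\R^n .
\end{equation}
For Gaussian data this just says $\norm{\Sig}_2\le1$. Let $\D$ be $\Sig$ with its
diagonal set to zero. We measure the distance from sparsity by the rows of $\D$
outside the best $r$ variables:
\[
\tau_r^2=\min_{|S|=r}\ \sum_{i\notin S}\sum_{j}\D_{ij}^2 .
\]
A \emph{pattern} is a random set of positions of $\A$ that is independent of the
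data. Its \emph{size} is its expected cardinality. Our first result assumes nothing
about rank, eigenvalue gaps or the noise variances.

\begin{theorem}[Covariance from a Staircase]\label{thm:cov}
Let $n\ge2$, $1\le r\le n$, $0<\epsilon,\delta\le\frac12$ and
$\ell=\lceil4\log(4n/\delta)\rceil$. There is a pattern, depending only on
$n,r,\epsilon,\delta$, with
\[
\text{size}\quad s=O\!\left(\frac{nr\,\ell^7}{\epsilon^2}\right)
\qquad\text{on}\qquad m=O\!\left(\frac{r^2\ell^5}{\epsilon^2}\right)\ \text{rows},
\]
and a polynomial-time algorithm that reads only these entries and outputs a matrix
$\tilde\Sig$ with the following property. For every distribution satisfying
\eqref{eq:subg}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\tilde\Sig-\Sig}_2\le\epsilon+400\,\ell^{3/2}\delta^{-1/2}\,\tau_r ,
\end{equation}
provided the right side is at most $1$.
\end{theorem}

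The proviso loses nothing, since the zero matrix has error at most $1$. Call the
distribution \emph{$r$-sparse} if there is a set $S$ of $r$ variables such that each
variable outside $S$ is independent of all the other variables. Then $\tau_r=0$.
This includes every Gaussian whose covariance is diagonal outside an $r\times r$
block. In particular, it includes the spiked model with any number of positive or
negative spikes supported in $S$.

\begin{theorem}[Entry Complexity of Sparse PCA]\label{thm:spca}
In Theorem~\ref{thm:cov}, suppose the distribution is $r$-sparse. With probability
at least $1-\delta$, the algorithm also returns an orthonormal basis of $r$-sparse
vectors whose first $k$ members $\tilde{\mathbf V}_k$ satisfy, for every $k\le n$,
\[
\trace(\tilde{\mathbf V}_k^T\Sig\tilde{\mathbf V}_k)\ \ge\
\max_{\mathbf V^T\mathbf V=\I_k}\trace(\mathbf V^T\Sig\mathbf V)-2k\epsilon .
\]
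\end{theorem}

For $r=\sqrt n$, polynomial-time algorithms previously used about $n^2$ entries, and
now about $n^{3/2}$ suffice. The last theorem shows that this is the limit. It also
finds the exact rate in the classical model.

\begin{theorem}[Optimal Rate for One Spike]\label{thm:spike}
Let $\x\sim N(0,\I+\theta\vv\vv^T)$, where $\theta\in(0,1]$ is known, $\vv$ is an
$r$-sparse unit vector, and $2\le r\le n/4$. Define the loss of a unit vector
$\hat\vv$ to be $1-(\hat\vv^T\vv)^2$. There are absolute constants $C,c>0$ for which
the following hold.
\begin{enumerate}
\item[(a)] If $s\ge Cnr\theta^{-2}\log^7n$, then a pattern of size at most $s$ and a
polynomial-time algorithm achieve loss at most $Cnr\log n/(\theta^2s)$ with
probability at least $1-2/n$.
\item[(b)] For every pattern of size at most $s$ and every estimator, there is a
$\vv$ for which the loss is at least $c\min\{1,\,nr\log(n/r)/(\theta^2s)\}$ with
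probability at least $1/7$.
\item[(c)] Suppose a procedure chooses the entries of each row after seeing its
observations from the earlier rows, and reads at most $s$ entries in expectation.
Then the conclusion of (b) holds with $c\min\{1,\,nr/(\theta^2s)\}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match up to a constant when $r\le n^{0.99}$. The variance lost by
$\hat\vv$ is $\theta$ times its loss. Taking $\theta$ to be a large multiple of
$\epsilon$ in (c) therefore shows that Theorems~\ref{thm:cov} and~\ref{thm:spca}
require $\Omega(nr/\epsilon^2)$ entries for small $\epsilon$ and $\delta$.

\paragraph{Discussion.}
There is no conflict with the planted clique conjecture. The staircase touches about
$r^2/\epsilon^2$ data points, but reads very little from most of them. Any pattern on
$m$ rows can be simulated from $m$ complete rows, so for $r\ll\sqrt n$ the results of
\cite{BR13,BB19} make this number of points essentially necessary. In that range the
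algorithm is near-optimal in both resources: unconditionally in entries, and
conditionally in data points.

The closest earlier work is by Castro, Lugosi and Savalle \cite{CLS14}. They count
entries as we do, and they use subsampling of the variables to \emph{detect} a set of
equally and positively correlated variables. The first step of our staircase is this
idea. Detection needs only a few relevant variables, whereas estimation needs nearly
all of them. That a non-uniform design can close an algorithmic gap, by solving an
easy seed and propagating the solution, is known from spatial coupling in compressed
sensing \cite{KMSSZ12,DJM13}. We also borrow geometric subsampling from \cite{IW05},
and the idea of learning about a matrix from a random half of it from \cite{CLMMPS15}.

\paragraph{Notation.}
Matrices and vectors are bold, and $[n]=\{1,\dots,n\}$. The spectral and Frobenius
norms are $\norm\cdot_2$ and $\norm\cdot_F$. The submatrix of $\mathbf X$ with rows
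$I$ and columns $J$ is $\mathbf X_{I,J}$; we pad it with zeros when adding it to a
full matrix. Logarithms are natural unless a base is shown. Running times count
arithmetic operations and symmetric eigendecompositions. We will use the following
consequences of the definition of $\ell$:
\begin{equation}\label{eq:ell}
\log_2n+2\le\ell,\qquad 3n\ell^2e^{-\ell}\le\delta/4 .
\end{equation}

\section{Sparse PCA from a Staircase Sketch}

Consider first a flat spike of constant strength, so that any two relevant variables
have covariance about $1/r$. A random set of about $n/r$ variables contains a few
relevant ones. Measuring this set on $r^2$ points reveals them, at a cost of $nr$
entries. Once $q$ relevant variables are known, their normalized sum has covariance
about $\sqrt q/r$ with every other relevant variable, so $r^2/q$ points suffice to
test a new variable. Another $O(nr)$ entries then pay for testing enough variables to
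double $q$. After $\log_2r$ steps we have them all.

A general covariance matrix presents two difficulties. First, there is no single
combination of the known variables to test against. We learn a short chain of test
subspaces from other variables that are already known to be relevant. Second, a few
large entries can make a random set of columns unrepresentative. We protect the rows
that contain such entries with a separate pairwise test.

\paragraph{The sketch.}
Fix a threshold $\nu>0$. Let $L=\lceil\log_2r\rceil$, so that $L+1\le\ell$. For
$0\le t\le L$ put
\[
\rho_t=2^{t-L},\qquad\nu_t=\rho_t\nu .
\]
Draw independent random subsets of $[n]$: a set $G_t$ for $0\le t\le L$, and sets
$C_t,E_{t,1},\dots,E_{t,\ell}$ for $1\le t\le L$. A set with index $t$ contains each
variable independently with probability $\rho_t$. In particular $G_L=[n]$.

Let $O_t$ be the union of all $G_u$ with $u\le t$ and all $C_u,E_{u,j}$ with
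$u\le t+1$. Then
\begin{equation}\label{eq:width}
O_0\subseteq\dots\subseteq O_L=[n],\qquad\E|O_t|\le(4\ell+6)\rho_tn .
\end{equation}
A \emph{staircase sketch} is a sequence of symmetric $n\times n$ matrices
$\hD_0,\dots,\hD_L$ with zero diagonal, of which only the blocks $(\hD_t)_{O_t,O_t}$
are visible. The early blocks will be small and accurate, and the late ones large and
noisy.

\begin{algorithm}[t]
\caption{Selecting variables from a staircase sketch}\label{alg}
\begin{algorithmic}[1]
\STATE For $0\le t\le L$, let
$B_t=\{i:\ (\hD_u)_{ij}^2>\nu_u\text{ for some }u\ge t\text{ and some }j\in G_u\}$.
\STATE $K_0=B_0$.
\FOR{$t=1,\dots,L$}
\STATE $T=K_{t-1}\cap C_t$, and $\z_i=(\hD_t)_{T,\{i\}}\in\R^{T}$ for each variable $i$.
\STATE $F_0=\{i:\norm{\z_i}_\infty^2\le\nu_t\}$, \ $\Proj_1=\I$, \ $d_1=|T|$.
\FOR{$j=1,\dots,\ell$}
\STATE $F_j=\{i\in F_{j-1}:\ \norm{\Proj_j\z_i}_2^2\le d_j\nu_t\}$.
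\STATE $\mathbf M_j=\sum_{i\in K_{t-1}\cap F_j\cap E_{t,j}}\Proj_j\z_i\z_i^T\Proj_j$,
\ and \ $d_{j+1}=\lfloor d_j/2\rfloor$.
\STATE Let $\Proj_{j+1}$ project onto the top $d_{j+1}$ eigenvectors of
$\mathbf M_j$ within the range of $\Proj_j$.
\ENDFOR
\STATE $K_t=B_t\cup([n]\setminus F_\ell)$.
\ENDFOR
\RETURN $K=K_L$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} forms a set $K_t$ of kept variables at each level, breaking ties
between eigenvectors by a fixed rule. For the analysis, its sets are defined on all
of $[n]$. The algorithm itself evaluates membership at level $t$ only for $i\in O_t$.
This uses only visible entries, because $G_u\subseteq O_u$ and
$C_t,E_{t,j}\subseteq O_{t-1}$. Since $O_L=[n]$, the output is computed in full.

Theorem~\ref{thm:cov} will follow from the next lemma, which does not depend on how
the sketch was produced.

\begin{lemma}[Staircase recovery]\label{lem:main}
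Let $R=3\ell r+64\ell\tau_r^2/(\delta\nu)$. Fix matrices $\hD_0,\dots,\hD_L$ such
that, for every $t$,
\begin{enumerate}
\item[(i)] every entry of $\hD_t-\D$ has magnitude at most $\frac12\sqrt{\nu_t}$;
\item[(ii)] $\norm{(\hD_t-\D)_{I,J}}_2^2\le R\nu_t/(8\ell)$ whenever $|I|,|J|\le R$.
\end{enumerate}
Then, with probability at least $1-\delta/2$ over the random sets, $|K|\le R$ and
\[
\norm{\D-(\hD_L)_{K,K}}_2\le46\,\ell\sqrt{R\nu}.
\]
\end{lemma}

\paragraph{A Proof of Lemma~\ref{lem:main}.}
We use a one-sided matrix Chernoff bound.

\begin{lemma}\label{lem:sample}
Let $\y_1,\dots,\y_q\in\R^d$ satisfy $\norm{\y_i}_2^2\le h$. Let $J$ contain each
index independently with probability $\rho$. With probability at least $1-de^{-\ell}$,
\[
\frac\rho2\sum_{i=1}^q\y_i\y_i^T\ \preceq\ \sum_{i\in J}\y_i\y_i^T+\ell h\,\I .
\]
\end{lemma}
\begin{proof}
Assume $h>0$, and let $\mathbf X_i=(\rho/2-1_{i\in J})\,\y_i\y_i^T/h$. For
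$x\in[0,1]$ we have $1-e^{-x}\ge x/2$, and hence
$e^{\rho x/2}(1-\rho+\rho e^{-x})\le1$. Thus $\E e^{\mathbf X_i}\preceq\I$. For
independent symmetric random matrices, \cite[Theorem 3.6]{T12} gives
\[
\Pr\Big[\lambda_{\max}\Big(\sum_i\mathbf X_i\Big)\ge\ell\Big]\le
e^{-\ell}\trace\exp\Big(\sum_i\log\E e^{\mathbf X_i}\Big)\le de^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $S$ attain the minimum in the definition of $\tau_r$. Reveal all the sets $G_t$
first. Then, for $t=1,\dots,L$, reveal $C_t,E_{t,1},\dots,E_{t,\ell}$ in this order.
The set $K_{t-1}$ is determined before $C_t$ is revealed. At level $t$, both
$\Proj_j$ and $F_j$ are determined before $E_{t,j}$ is revealed. We add up the failure
probabilities at the end.

\medskip\noindent\emph{Step 1: few variables are kept.}
Let $S^+$ consist of $S$ and every $i$ for which, at some level $t$, either
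$\sum_{j\in G_t}\D_{ij}^2$ or $\sum_{j\in C_t}\D_{ij}^2$ exceeds $\nu_t/4$. Each of
these sums has mean $\rho_t\sum_j\D_{ij}^2$. By Markov's inequality,
$\E|S^+\setminus S|\le8\ell\tau_r^2/\nu$. Applying Markov's inequality again, except
with probability $\delta/4$,
\[
|S^+|\le r+32\ell\tau_r^2/(\delta\nu)\le R/2 .
\]

On this event we show by induction that $|K_t|\le R$. By (i), every $B_t$ lies in
$S^+$, which settles $t=0$. At a level $t\ge1$, the complement of $F_0$ lies in $S^+$
for the same reason, and $|T|\le|K_{t-1}|\le R$.

Suppose $i\in F_{j-1}\setminus F_j$ and $i\notin S^+$. Then $d_j\ge1$ and
$\norm{\D_{T,\{i\}}}_2\le\frac12\sqrt{\nu_t}$, so
\[
\norm{\Proj_j(\hD_t-\D)_{T,\{i\}}}_2^2>d_j\nu_t/4 .
\]
If there were a set $J$ of $\lceil R/(2\ell)\rceil$ such variables, then, since
$\Proj_j$ has rank $d_j$,
\[
\norm{(\hD_t-\D)_{T,J}}_2^2\ge\frac1{d_j}\norm{\Proj_j(\hD_t-\D)_{T,J}}_F^2
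>\frac{R\nu_t}{8\ell},
\]
contradicting (ii). So each of the $\ell$ tests keeps fewer than $R/(2\ell)$
variables outside $S^+$, and $|K_t|\le R$.

For $t\ge1$ we have $\rho_t\ge1/r$, so $\rho_tR\ge3\ell$. Whenever $|K_{t-1}|\le R$,
the scalar Chernoff bound shows that each of the inequalities
\begin{equation}\label{eq:count}
|K_{t-1}\cap C_t|\le2\rho_tR,\qquad|K_{t-1}\cap E_{t,j}|\le2\rho_tR
\end{equation}
fails with probability at most $e^{-\ell}$, given the earlier sets.

\medskip\noindent\emph{Step 2: dropped variables are weakly correlated with $T$.}
Fix $t\ge1$ and let $P=K_{t-1}\setminus K_t$. Then $P\subseteq K_{t-1}\cap F_j$ for
every $j$. Since $2^\ell>n$, we have $d_{\ell+1}=0$. Hence the matrices
$\mathbf Q_j=\Proj_j-\Proj_{j+1}$, $1\le j\le\ell$, are mutually orthogonal projectors
that sum to $\I$.

By \eqref{eq:count} and the definition of $F_j$, we have
$\trace\mathbf M_j\le2\rho_tR\,d_j\nu_t$. The projector $\mathbf Q_j$ omits the top
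$d_{j+1}$ eigenvectors of $\mathbf M_j$, and $d_{j+1}+1\ge d_j/2$. Therefore
\[
\norm{\mathbf Q_j\mathbf M_j\mathbf Q_j}_2\le\frac{\trace\mathbf M_j}{d_{j+1}+1}
\le4\rho_tR\nu_t .
\]
Apply Lemma~\ref{lem:sample} to the vectors $\Proj_j\z_i$ with
$i\in K_{t-1}\cap F_j$, using the sample $E_{t,j}$ and $h=d_j\nu_t$. Compress the
result by $\mathbf Q_j$, and keep only the terms $i\in P$ on the left. This gives
\[
\norm{\mathbf Q_j(\hD_t)_{T,P}}_2^2\le8R\nu_t+2\ell d_j\nu_t/\rho_t .
\]
Now sum over $j$. Since $\sum_jd_j\le2|T|\le4\rho_tR$, we obtain
$\norm{(\hD_t)_{T,P}}_2^2\le16\ell R\nu_t$. Both $P$ and $T$ have at most $R$
elements, so (ii) yields
\begin{equation}\label{eq:PT}
\norm{\D_{P,T}}_2^2\le25\,\ell R\nu_t .
\end{equation}

\medskip\noindent\emph{Step 3: from $T$ to all of $K_{t-1}$.}
Let $\D^{\le t}$ be $\D$ with every entry of magnitude above $2\sqrt{\nu_t}$ set to
zero. Since $P\subseteq F_0$, condition (i) gives $\D^{\le t}_{P,T}=\D_{P,T}$.

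Apply Lemma~\ref{lem:sample} to the columns of $\D^{\le t}_{K_{t-1},K_{t-1}}$, using
the sample $C_t$ and $h=4R\nu_t$. The resulting matrix inequality holds for all
principal submatrices at once. We may therefore restrict it to $P\times P$, although
$P$ depends on $C_t$. With \eqref{eq:PT},
\begin{equation}\label{eq:small}
\norm{\D^{\le t}_{P,K_{t-1}}}_2^2\le\frac2{\rho_t}\,(25+4)\,\ell R\nu_t=58\,\ell R\nu .
\end{equation}
At level $0$ a direct bound suffices. Since $\rho_0\le1/r$,
\begin{equation}\label{eq:zero}
\norm{\D^{\le0}_{S,S}}_2^2\le4r^2\nu_0\le4r\nu\le58\,\ell R\nu .
\end{equation}

\medskip\noindent\emph{Step 4: the large entries.}
Let $N_u(i)=\{j:\D_{ij}^2>4\nu_u\}$. A set with more than $\ell/\rho_u$ elements
misses $G_u$ with probability at most $e^{-\ell}$. Assume that this happens to no
$N_u(i)$.

If $N_u(i)$ meets $G_u$ for some $u\ge t$, then $i\in B_t$ by (i). So for
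$i\notin B_t$ we have $|N_u(i)|\le\ell/\rho_u$ for all $u\ge t$. We also have
$N_L(i)=\emptyset$, because $G_L=[n]$. Grouping the entries by size gives
\begin{equation}\label{eq:large}
\sum_j(\D-\D^{\le t})_{ij}^2\le\sum_{u=t}^{L-1}\frac\ell{\rho_u}\cdot4\nu_{u+1}
\le8\ell^2\nu\qquad\text{for all }i\notin B_t .
\end{equation}

\medskip\noindent\emph{Step 5: adding up the levels.}
Let $S_{-1}=S$, $S_t=S_{t-1}\cap K_t$ and $D_t=S_{t-1}\setminus K_t$. Thus $D_t$
consists of the variables of $S$ that are dropped for the first time at level $t$.
The sets $D_t$ are disjoint, and $D_t\cap B_t=\emptyset$. For $t\ge1$ we have
$D_t\subseteq K_{t-1}\setminus K_t$ and $S_{t-1}\subseteq K_{t-1}$. By
\eqref{eq:small}, \eqref{eq:zero} and \eqref{eq:large},
\begin{equation}\label{eq:sum}
\sum_{t=0}^L\norm{\D_{D_t,S_{t-1}}}_2^2\le
\sum_{t=0}^L\big(116\,\ell R\nu+16\,\ell^2\nu|D_t|\big)\le121\,\ell^2R\nu .
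\end{equation}
Classify each pair in $S\times S$ by which of its members is dropped first:
\[
\D_{S,S}-\D_{S_L,S_L}=\sum_{t=0}^L\D_{D_t,S_{t-1}}+\sum_{t=0}^L\D_{S_t,D_t}.
\]
The blocks of the first sum occupy disjoint rows, so by \eqref{eq:sum} that sum has
norm at most $11\ell\sqrt{R\nu}$. The blocks of the second sum occupy disjoint columns
and are transposes of sub-blocks of the first, so the same bound applies. Also
$\norm{\D-\D_{S,S}}_F\le\sqrt2\,\tau_r\le\frac12\sqrt{R\nu}$. Hence
\[
\norm{\D-\D_{S_L,S_L}}_2\le(22\ell+\tfrac12)\sqrt{R\nu}.
\]
Write $\D-\D_{K,K}=\D_{K^c,[n]}+\D_{K,K^c}$. Since $S_L\subseteq K$, both terms are
submatrices of $\D-\D_{S_L,S_L}$. Finally,
$\norm{(\hD_L-\D)_{K,K}}_2\le\sqrt{R\nu}$ by (ii). The total error is at most
$(44\ell+2)\sqrt{R\nu}\le46\ell\sqrt{R\nu}$.

We used at most $\ell^2$ inequalities \eqref{eq:count}, at most $\ell^2$ applications
of Lemma~\ref{lem:sample} in dimension at most $n$, and at most $n\ell$ events in
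Step~4. By \eqref{eq:ell}, they fail with total probability at most
$3n\ell^2e^{-\ell}\le\delta/4$. The bound on $|S^+|$ fails with probability at most
$\delta/4$.
\end{proof}

\subsection{A Staircase Built from Sampled Entries}

Let $c_0$ be a large absolute constant, and set
\[
\nu=\frac{\epsilon^2}{7500\,\ell^3r},\qquad
m_t=\frac1{\rho_t}\left\lceil\frac{c_0\ell^2}\nu\right\rceil .
\]
The pattern is this: \emph{for each $t$, measure the variables of $O_t$ on the first
$m_t$ data points.} Let $\hat\Sig_t$ be the average of $\x\x^T$ over the first $m_t$
rows of $\A$, and let $\hD_t$ be its off-diagonal part. These matrices are independent
of the random sets, and their blocks on $O_t\times O_t$ are visible. We run
Algorithm~\ref{alg} and output
\[
\tilde\Sig=\operatorname{diag}(\hat\Sig_L)+(\hD_L)_{K,K}.
\]
The work consists of matrix products and at most $\ell^2$ eigendecompositions of order
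at most $n$.

We need the standard bound for sample covariances \cite[Remark 5.40]{V12}. Under
\eqref{eq:subg}, there is an absolute constant $C_1$ such that, for a fixed set $J$ of
$q$ variables and any $x\ge0$ with $q+x\le m_t$,
\begin{equation}\label{eq:conc}
\Pr\Big[\norm{(\hat\Sig_t-\Sig)_{J,J}}_2^2>C_1(q+x)/m_t\Big]\le2e^{-x}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:cov}.}
The number of rows is $m_0\le2r\,m_L=O(r^2\ell^5/\epsilon^2)$. By \eqref{eq:width},
the size of the pattern is at most
\[
\sum_tm_t\,\E|O_t|\le\ell(4\ell+6)\,n\,m_L=O(nr\ell^7/\epsilon^2).
\]
With $R$ as in Lemma~\ref{lem:main}, the choice of $\nu$ gives
\begin{equation}\label{eq:Rnu}
50\,\ell\sqrt{R\nu}\le\epsilon+400\,\ell^{3/2}\delta^{-1/2}\tau_r\le1 .
\end{equation}

Apply \eqref{eq:conc} at every level to all sets of size $q=2$ and to all sets of size
$q=\min\{n,\lfloor2R\rfloor\}$, with $x=q\log n+\ell$. This is allowed, because
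$q+x\le2q\ell\le m_t$ by \eqref{eq:Rnu}. If $c_0$ is large enough, then except with
probability $4\ell e^{-\ell}\le\delta/4$, all these sets satisfy
\begin{equation}\label{eq:event}
\norm{(\hat\Sig_t-\Sig)_{J,J}}_2^2\le\frac{q\,\nu_t}{64\,\ell}.
\end{equation}
The case $q=2$ gives condition (i). It also bounds every diagonal error by
$\frac12\sqrt\nu$. The other case gives (ii), since deleting the diagonal of a matrix
at most doubles its norm. Lemma~\ref{lem:main} now shows that, with total probability
at least $1-3\delta/4$,
\[
\norm{\tilde\Sig-\Sig}_2\le46\,\ell\sqrt{R\nu}+\tfrac12\sqrt\nu\le50\,\ell\sqrt{R\nu}.
\]
Together with \eqref{eq:Rnu}, this is \eqref{eq:main}. \qed

\paragraph{Proof of Theorem~\ref{thm:spca}.}
We first show that $K\subseteq S$. Consider an auxiliary run of Algorithm~\ref{alg} on
the padded matrices $(\hD_t)_{S,S}$. It keeps only variables of $S$. Its sets $T$ and
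projectors $\Proj_j$ depend only on the random sets and on the columns of $\A$ in $S$.
Condition on these, and suppose that $\norm{(\hat\Sig_t)_{S,S}}_2\le2$ for all $t$, as
\eqref{eq:event} implies.

Fix an orthonormal basis of the range of each auxiliary projector. Let $\uu$ be one of
these basis vectors at level $t$, and let $i\notin S$. Then
\[
\uu^T(\hD_t)_{T,\{i\}}=\frac1{m_t}\sum_{a\le m_t}\A_{ai}\,(\A_{\{a\},T}\,\uu).
\]
Column $i$ is independent of everything we conditioned on. By \eqref{eq:subg}, this sum
is sub-Gaussian with variance parameter at most $2/m_t$. Its square therefore exceeds
$\nu_t$ with probability at most $2e^{-m_t\nu_t/4}\le2e^{-2\ell}$. There are at most
$n^2\ell^2$ such sums. Except with probability $\delta/4$, we thus have
\[
\norm{\Proj_j(\hD_t)_{T,\{i\}}}_2^2\le d_j\nu_t\qquad\text{for all }t,\ j\text{ and all }i\notin S.
\]
By (i), no entry of $\hD_t$ with an index outside $S$ has square above $\nu_t$. By
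induction on $t$, the true run and the auxiliary run have the same sets $K_t$. Hence
$K\subseteq S$.

The matrix $\tilde\Sig$ is diagonal outside $K\times K$. Diagonalizing that block gives
an orthonormal eigenbasis whose vectors are supported in $K$ or are coordinate vectors,
so all are $r$-sparse. Order them by decreasing eigenvalue. Then $\tilde{\mathbf V}_k$
maximizes $\trace(\mathbf V^T\tilde\Sig\mathbf V)$ over all orthonormal $\mathbf V$.
Since $\tau_r=0$, we have $\norm{\tilde\Sig-\Sig}_2\le\epsilon$, so replacing
$\tilde\Sig$ by $\Sig$ changes each such trace by at most $k\epsilon$. As in
\cite[Theorem 1]{KDM15}, the variance lost is at most $2k\epsilon$. The failure
probabilities sum to at most $\delta$. \qed

\paragraph{Proof of Theorem~\ref{thm:spike}(a).}
Apply Theorem~\ref{thm:spca} to $\x/\sqrt2$ with $\epsilon=\theta/16$ and
$\delta=1/n$. For $C$ large, this pattern has size at most $s/2$. The first component
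$\uu$ satisfies $\frac\theta2(1-(\uu^T\vv)^2)\le2\epsilon$, so
$(\uu^T\vv)^2\ge\frac34$.

We finish with one step of the truncated power method \cite{YZ13}. Read
$m'=\lfloor s/(2n)\rfloor$ new complete rows, let $\hat\Sig'$ be their average of
$\x\x^T$, and put $\y=(\hat\Sig'-\I)\uu$. Given $\uu$, the mean of $\y$ is the
$r$-sparse vector $\w=\theta(\uu^T\vv)\vv$. Each coordinate of $\y-\w$ is an average of
$m'$ independent centered variables of bounded sub-exponential norm. By Bernstein's
inequality, $\norm{\y-\w}_\infty^2=O(\log n/m')$ with probability at least $1-1/n$.

Let $\hat\w$ keep the $r$ entries of $\y$ of largest magnitude, and let $J$ be the
union of the supports of $\hat\w$ and $\w$. On $J$, the vector $\hat\w$ is at least as
close to $\y$ as $\w$ is. Hence
$\norm{\hat\w-\w}_2\le2\sqrt{2r}\,\norm{\y-\w}_\infty$. The loss of
$\hat\w/\norm{\hat\w}_2$ is at most
\[
\frac{\norm{\hat\w-\w}_2^2}{\norm{\w}_2^2}=O\!\left(\frac{r\log n}{\theta^2m'}\right)
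=O\!\left(\frac{nr\log n}{\theta^2s}\right),
\]
as claimed. \qed

\section{Limits of Other Sampling Schemes}

We now prove parts (b) and (c) of Theorem~\ref{thm:spike}. The data matrix may have any
finite number of rows. The method is the usual reduction to many small testing
problems; see \cite{ACD13,CLS14} for its use in adaptive sensing.

\paragraph{The hard instances.}
Let $q=r-1$ and $B=\lfloor(n-1)/q\rfloor\ge4$. Note that $Bq^2=\Omega(nr)$ and
$\log B=\Omega(\log(n/r))$. Take $q$ disjoint blocks of $B$ variables in $[n-1]$, and
choose $i_b$ uniformly and independently from block $b$. For a parameter
$\eta\in(0,1]$, let
\[
\vv=\sqrt{1-\eta^2}\,\mathbf e_n+\frac\eta{\sqrt q}\sum_{b=1}^q\mathbf e_{i_b}.
\]
Given $\hat\vv$, guess that $i_b$ is the position of its largest entry in block $b$, in
absolute value. Let $f$ be the fraction of correct guesses. When a guess is wrong,
$\hat\vv_{i_b}^2$ is at most half the squared norm of $\hat\vv$ on that block. By the
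Cauchy--Schwarz inequality,
\[
(\hat\vv^T\vv)^2\le1-\eta^2+\eta^2\Big(f+\frac{1-f}2\Big)=1-\frac{\eta^2(1-f)}2 .
\]
It suffices to show that $\E f\le\frac34$. Then $1-f\ge\frac18$ with probability at
least $\frac17$, and on that event the loss is at least $\eta^2/16$. By averaging, the
same holds for some fixed $\vv$.

Fix a block $b$ and the choices in all other blocks. Let $\Sig_i$ be the covariance when
$i_b=i$, and let $\Sig_0$ be the covariance when the term $\mathbf e_{i_b}$ is deleted
from $\vv$. Both matrices dominate $\I$. The two Kullback--Leibler divergences between
the corresponding Gaussians therefore have sum
\[
\tfrac12\trace\big(\Sig_0^{-1}(\Sig_i-\Sig_0)\Sig_i^{-1}(\Sig_i-\Sig_0)\big)
\le\tfrac12\norm{\Sig_i-\Sig_0}_F^2\le\kappa:=\frac{\theta^2\eta^2}q .
\]
So a partly observed row contributes at most $\kappa$ to either divergence. It
contributes nothing if variable $i$ is not read. Let $\mathbb P_i$ and $\mathbb P_0$
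denote the laws of all the observations under $\Sig_i$ and $\Sig_0$.

\paragraph{Proof of Theorem~\ref{thm:spike}(b).}
Condition on the pattern, and let $s_b$ be its number of entries in block $b$. The
mutual information between $i_b$ and the observations is at most
\[
\frac1B\sum_i\KL(\mathbb P_i\,\|\,\mathbb P_0)\le\frac{\kappa s_b}B .
\]
By Fano's inequality, the guess in block $b$ is correct with probability at most
$(\kappa s_b/B+\log2)/\log B$. Averaging over the blocks and the pattern,
\[
\E f\le\frac{\theta^2\eta^2s}{Bq^2\log B}+\frac12 .
\]
Taking $\eta^2=\min\{1,\,Bq^2\log B/(4\theta^2s)\}$ gives $\E f\le\frac34$. \qed

\paragraph{Proof of Theorem~\ref{thm:spike}(c).}
Take $\eta^2=\min\{1,\,Bq^2/(32\theta^2s)\}$. For block $b$, modify the procedure so
that it stops and guesses arbitrarily just before its number of reads in block $b$
would exceed $4s/q$. By Markov's inequality, the probability of stopping, averaged over
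$b$ and $\vv$, is at most $\frac14$.

For the modified procedure, the chain rule bounds
$\KL(\mathbb P_0\,\|\,\mathbb P_i)$ by $\kappa$ times the expected number of reads of
variable $i$ under $\mathbb P_0$. Therefore
\[
\frac1B\sum_i\KL(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{4\kappa s}{qB}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the total variation distance between
$\mathbb P_i$ and $\mathbb P_0$ is at most $\frac14$ on average over $i$. Under
$\mathbb P_0$, the guess equals a uniformly random $i$ with probability
$1/B\le\frac14$. Hence $\E f\le\frac14+\frac14+\frac14$. \qed

\paragraph{Conclusion.}
Measured in entries, sparse PCA has no gap between statistics and computation beyond
logarithmic factors. A fixed staircase of missing entries lets a polynomial-time
algorithm match exhaustive search on complete rows, for any covariance that is close to
diagonal outside a small block.

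Two questions remain. The factor $\ell^7$ has not been optimized, and it makes the
present improvement an asymptotic one. What is the right power of the logarithm? Also,
our bound needs $\tau_r$ to be small. Some restriction is unavoidable, because sparse PCA
is NP-hard to approximate even when $\Sig$ is known \cite{CPR16}. It would be valuable to
find the number of entries that efficient algorithms need when the leading eigenvector is
sparse and the rest of the covariance is dense.

\begin{thebibliography}{99}\small

\bibitem{ACD13} E. Arias-Castro, E. Cand\`es and M. Davenport. On the fundamental limits
of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{BR13} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse
principal component detection. \emph{COLT}, 2013.

\bibitem{BB19} M. Brennan and G. Bresler. Optimal average-case reductions to sparse PCA:
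from weak assumptions to strong hardness. \emph{COLT}, 2019.

\bibitem{CMW15} T. Cai, Z. Ma and Y. Wu. Optimal estimation and rank detection for sparse
spiked covariance matrices. \emph{Probab. Theory Related Fields} 161, 2015.

\bibitem{CLS14} R. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with
adaptive sensing. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{CPR16} S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the approximability
of sparse PCA. \emph{COLT}, 2016.

\bibitem{CLMMPS15} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford.
Uniform sampling for matrix approximation. \emph{ITCS}, 2015.

\bibitem{DM16} Y. Deshpande and A. Montanari. Sparse PCA via covariance thresholding.
\emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{DKWB24} Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time
algorithms for sparse PCA. \emph{Found. Comput. Math.} 24, 2024.

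\bibitem{DJM13} D. Donoho, A. Javanmard and A. Montanari. Information-theoretically
optimal compressed sensing via spatial coupling and approximate message passing.
\emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{IP26} G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust
sparse estimation. arXiv:2609.09701, 2026.

\bibitem{IW05} P. Indyk and D. Woodruff. Optimal approximations of the frequency moments
of data streams. \emph{STOC}, 2005.

\bibitem{JL09} I. Johnstone and A. Lu. On consistency and sparsity for principal
components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 2009.

\bibitem{KMSSZ12} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a.
Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X} 2,
2012.

\bibitem{KSTZ26} S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA
beyond the spiked identity model. arXiv:2603.02607, 2026.

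\bibitem{KDM15} A. Kundu, P. Drineas and M. Magdon-Ismail. Approximating sparse PCA from
incomplete data. arXiv:1503.03903, 2015.

\bibitem{L13} K. Lounici. Sparse principal component analysis with missing observations.
In \emph{High Dimensional Probability VI}, 2013.

\bibitem{P01} K. Pearson. On lines and planes of closest fit to systems of points in
space. \emph{Philosophical Magazine} 2, 1901.

\bibitem{T12} J. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12, 2012.

\bibitem{V12} R. Vershynin. Introduction to the non-asymptotic analysis of random
matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University
Press, 2012.

\bibitem{YZ13} X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue
problems. \emph{J. Mach. Learn. Res.} 14, 2013.

\end{thebibliography}
\end{document}
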